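# Optimal Testing with Overlapping Experiments

Claude

*Autonomous unpublished manuscript*

**Abstract.** Large A/B testing platforms enroll each visitor in many experiments at once, while the theory of the experiment-rich regime gives each visitor to only one. We determine what overlap is worth. Effects are additive and drawn from a scale mixture of normals, and each observation may include up to $K$ adaptively chosen experiments. For priors with variance $\tau^2$ and tail index above two, we find the optimal number of observations per rare discovery, with its exact leading constant, for every $K$. Overlap replaces the noise variance $\sigma^2$ by $\tau^2+\sigma^2/K$, and no design does better. For unlimited overlap we give a formula that is correct up to absolute constants for every prior in the class, every threshold and every noise level. It shows a transition at tail index two. Above it, overlap has diminishing returns and rare discoveries remain expensive. Below it, a bounded number of observations per discovery suffices, however rare the discoveries are.

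## 1 Introduction

Companies that run online experiments usually have more ideas than traffic. Schmit, Shah and Johari (2018) call this the *experiment-rich regime*. They model it by an unlimited supply of experiments whose effects come from a common prior, and they find the policy that minimizes the number of observations per discovery. Their analysis rests on an opportunity cost: a visitor assigned to one experiment is unavailable to the others.

Industrial platforms were built to escape this cost. They let experiments *overlap*, so that one visitor takes part in many tests (Tang et al., 2010). If effects add, $K$-fold overlap looks like $K$ times the traffic, and it is not clear that any opportunity cost survives. Each experiment does add noise to the others. But that noise can be cancelled by an orthogonal design, or estimated and subtracted, and whole groups of experiments can be screened together. Overlap also couples the posteriors, so the problem no longer reduces to stopping one experiment at a time. Schmit et al. leave dependence between the outcomes of experiments as an open direction.

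In this paper we find the cost of a discovery under overlap, optimized over all adaptive designs. Section 2 sets up the model. The experimenter looks for effects above a threshold $s$, and $T_K$ is the least number of observations per correct discovery when each observation includes at most $K$ experiments. Write $p(s)$ for the prior probability of such an effect, $\tau^2$ for the prior variance and $\sigma^2$ for the noise variance.

Section 3 contains two main results. The first concerns priors with tail index $a>2$, including the normal and Laplace priors ($a=\infty$). When discoveries are rare and single observations are weak,

$$T_K\sim\kappa_a\,\frac{\tau^2+\sigma^2/K}{s^2p(s)}\qquad\text{uniformly in }1\le K\le\infty .$$

Here $\kappa_a$ is the value of a one-dimensional stopping problem, and $\kappa_\infty=2$. The optimum is attained by running a separate sequential test for each experiment and treating the others as noise. The second result holds for every scale mixture of normals and involves no limit:

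$$T_\infty\asymp\inf_{r\ge s}\frac{\mathbb E\min(\mu^2,r^2)}{r^2p(r)},$$

with absolute constants.

Section 4 applies these results to standard priors. Unlimited overlap reduces the cost of arbitrarily rare discoveries to a constant when the tail index is below two, and fails to do so when it is above two. The proofs are in the appendix.

### 1.1 Related work

The case $K=1$ is the problem of Schmit et al. (2018). For two-point priors it is the quickest search or heavy-coin problem (Lai et al., 2011; Malloy et al., 2012; Jamieson et al., 2016). The stopping problem that defines $\kappa_a$ is a problem about tests of power one (Robbins, 1970; Lerche, 1986). Azevedo et al. (2020) show that the tails of the prior decide how a fixed pool of users should be divided among ideas. Related allocation problems are studied by Sudijono et al. (2024) and Yang et al. (2026). Work on overlap itself has concentrated on infrastructure and on analysis after the fact (Tang et al., 2010; Hosseini, 2026). We know of no earlier characterization of the optimal discovery rate under overlap.

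Testing more factors than there are observations goes back to group screening and supersaturated designs (Watson, 1961; Booth and Cox, 1962). The closest lower bounds come from adaptive sensing. Arias-Castro et al. (2013) limit adaptive designs through their total energy, and Price and Woodruff (2013) note that the bound also applies when Gaussian noise sits in the coordinates. For upper bounds see Indyk et al. (2011), Malloy and Nowak (2014) and Nakos et al. (2018). These lower bounds involve a sparse signal and one source of noise of known variance. In our problem the noise is produced by the candidates themselves. Their variances are unknown and may have infinite mean, and the policy can learn which candidates to leave out.

We borrow several tools. For a fixed design, Lemma 3 is essentially the conservation law for linear multiuser receivers (Tse and Hanly, 1999; Viswanath et al., 1999). Our use of it rests on applying it path by path to stopping times. The upper bound for fat tails uses the shrinking search of Indyk et al. (2011), combined with superposition and successive cancellation (Cover, 1972). The idea of imitating large weights by zero–one designs comes from coin weighing (Lindström, 1965).

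## 2 Model and objective

**Experiments.** Experiment $i\in\{1,2,\dots\}$ has effect $\mu_i=\sqrt{V_i}\,G_i$. The $G_i$ are standard normal, the $V_i\ge0$ are identically distributed and not almost surely zero, and all these variables are independent. The law $\pi$ of $\mu_i$ is known, but the $V_i$ are not observed. This class contains the normal, Laplace and Student priors, with or without an atom at zero (Andrews and Mallows, 1974). We write $p(r)=\mathbb P(\mu\ge r)$ and $\tau^2=\mathbb E\mu^2\in(0,\infty]$.

**Actions and outcomes.** Fix $K\in\{1,2,\dots,\infty\}$ and $\sigma>0$. At time $t$ the experimenter picks a finite set $A_t$ of at most $K$ experiments and observes

$$Y_t=\sum_{i\in A_t}\mu_i+\sigma Z_t ,$$

where the $Z_t$ are independent standard normals.

**Policies.** Let $\mathcal F_t$ be generated by the first $t$ observations and an independent random seed. A policy chooses $A_t$ as an $\mathcal F_{t-1}$-measurable set.

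**Discoveries.** Fix $s>0$ and $\alpha\in(0,1/4]$. We use the criterion of Schmit et al.

**Definition 1 (Discovery).** Experiment $i$ is *discovered by time $n$* if $\mathbb P(\mu_i<s\mid\mathcal F_t)<\alpha$ for some $t\le n$. We call this event $D_i$. The discovery is *correct* if $\mu_i\ge s$.

**Objective: observations per discovery.** Define

$$T_K=\inf\ \frac{n}{\sum_i\mathbb P(D_i,\ \mu_i\ge s)},$$

where the infimum is over policies and horizons $n$. A policy can be repeated on fresh experiments, so $T_K$ is also the best long-run ratio. For the same reason, any procedure of bounded random length bounds $T_K$ by its expected length divided by its expected number of correct discoveries.

**Discussion.** Two remarks explain the scope of the model.

(1) *False discoveries.* By part (a) of the next lemma, counting false discoveries as well changes $T_K$ by a factor between $1-\alpha$ and $1$. Up to this factor, $T_1$ is the optimal time per discovery of Schmit et al. for normal outcomes. Part (b) lets us analyze a policy without computing its joint posterior.

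**Lemma 1.** *(a) $\mathbb P(D_i,\mu_i<s)\le\alpha\,\mathbb P(D_i)$. (b) For every $E\in\mathcal F_n$,*

$$\mathbb P(D_i,\mu_i\ge s)\ \ge\ \mathbb P(E,\mu_i\ge s)-\alpha^{-1}\mathbb P(E,\mu_i<s).$$

(2) *Other observation models.* Our lower bounds use the definition of a discovery only through Lemma 1(a). They therefore remain valid if the experimenter sees only a function of $Y_t$, such as a conversion indicator. They also remain valid for real enrollment weights whose squares sum to at most $K$ in each observation.

## 3 Optimal policy

We first show that every design presents each experiment with an ordinary stopping problem. We then bound the total information that these problems can share. The two main theorems follow.

### 3.1 Reduction to one experiment

Fix a policy and a horizon $n$. Let $x_i\in\{0,1\}^n$ record the observations that include experiment $i$. Define the *clock* of experiment $i$ by

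$$\gamma_i=x_i^\top\Big(\sigma^2I+\sum_{j\ne i}V_jx_jx_j^\top\Big)^{-1}x_i .$$

For a fixed design, this is the precision with which $\mu_i$ could be estimated by someone who knew the other variances. Under adaptivity it is random, and it depends on $\mu_i$ through the data. Let $\mathbb P^i_\theta$ be the law of the model in which $\mu_i$ is set to $\theta$ and the other experiments are drawn from the prior.

**Lemma 2.** *For each $i$ there are, on an extended probability space, a filtration $(\mathcal G_u)_{u\ge0}$ and a process $X$ with the following properties.*

1. *Under $\mathbb P^i_\theta$, the process $X_u-\theta u$ is a standard $\mathcal G$-Brownian motion, and the likelihood ratio of $\mathbb P^i_\theta$ to $\mathbb P^i_0$ on $\mathcal G_u$ is $\exp(\theta X_u-\theta^2u/2)$.*
2. *The clock $\gamma_i$ is a bounded stopping time, and $\mathcal F_n\subset\mathcal G_{\gamma_i}$.*
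3. *Given $(V_i,\mu_i)$, the law on $\mathcal G_\infty$ is $\mathbb P^i_{\mu_i}$.*

### 3.2 The opportunity cost of an observation

The clocks cannot all be long.

**Lemma 3.** *On every sample path, for any weights $0\le u_i\le V_i$ and $Q=\sum_iu_i\|x_i\|^2$,*

$$\sum_i\frac{u_i\gamma_i}{1+u_i\gamma_i}\le\frac{nQ}{n\sigma^2+Q}\le n .$$

*In particular, $\sum_i\min(V_i\gamma_i,1)\le2n$.*

Thus clock time has price $V_i$ at first, and no experiment costs more than one observation in total. A policy would like to spend its clock time on experiments with small $V_i$. But it learns about $V_i$ only as the clock runs, so at the start of an experiment it pays the average price $\tau^2$. The next lemma makes this exact and adds the price of observation noise. We set $\sigma^2/\infty=0$.

**Lemma 4.** *Suppose $\tau^2<\infty$. For every $\delta>0$ there is $\varepsilon>0$, depending only on $\delta$ and $\pi$, such that for all $\sigma$, $K$, $n$ and all policies,*

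$$\sum_i\mathbb E^i_0[\gamma_i\wedge\varepsilon]\le(1+\delta)\,\frac{n}{\tau^2+\sigma^2/K}.$$

### 3.3 Characterizing the optimal cost

The prior has *tail index* $a\in(0,\infty]$ if $p(ur)/p(r)\to u^{-a}$ as $r\to\infty$ for every $u>1$, where $u^{-\infty}=0$. Given $\mu\ge s$, the ratio $\mu/s$ then converges in law to a variable $\Theta$ with $\mathbb P(\Theta>u)=u^{-a}$ for $u>1$. If $a=\infty$, then $\Theta=1$. If $a>2$, then $\tau^2<\infty$.

Let $X$ be a Brownian motion with drift $\theta$ under $\mathbb P_\theta$. A *rejection rule* is a stopping time $\rho$ with $0<\mathbb E_0\rho<\infty$, in any filtration with property 1 of Lemma 2. Write $\mathbb P_\Theta$ for the law when the drift is distributed as $\Theta$, and define

$$\kappa_a=\inf_\rho\frac{\mathbb E_0\rho}{\mathbb P_\Theta(\rho=\infty)} .$$

**Theorem 5.** *Fix $\alpha$ and a prior with tail index $a\in(2,\infty]$. Let $s\to\infty$, and let $\sigma$ and $K$ vary with $s$ in any way such that $(\sigma^2+K\tau^2)/s^2\to\infty$. Then*

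$$T_K=(1+o(1))\ \kappa_a\,\frac{\tau^2+\sigma^2/K}{s^2\,p(s)} .$$

*The lower bound holds without the condition on $\sigma$ and $K$. Moreover $2-4/a\le\kappa_a\le2$, so $\kappa_\infty=2$.*

The condition says that one observation cannot reveal an effect of size $s$. It always holds for $K=\infty$. It holds for all $K$ when $\tau\ll s\ll\sigma$, and then the gain from overlap depends on the prior only through its variance:

$$\frac{T_1}{T_K}\sim\frac{K}{1+K\tau^2/\sigma^2}.\tag{1}$$

### 3.4 A policy that attains the optimum

Work on a large batch of experiments in rounds. In each round, fill every observation with $K$ active experiments that have independent histories, and let no two share more than one observation. Each experiment then sees its own effect in noise of variance about $\sigma^2+K\tau^2$, and it pays for a fraction $1/K$ of each observation. Apply a rejection rule to each experiment separately. The few survivors can be verified at negligible cost.

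For $a=\infty$ the rule is linear. Reject when the running sum of centered outcomes falls a little below a line of slope $s/2$. This rule discards most true effects, so the paradox of power of Schmit et al. appears under overlap too.

### 3.5 Unlimited overlap

If $\tau^2=\infty$, treating the other experiments as noise is no longer adequate. The following result covers every prior in the model. Define

$$\Psi(s)=\inf_{r\ge s}\frac{\mathbb E\min(\mu^2,r^2)}{r^2\,p(r)} .$$

**Theorem 6.** *There are absolute constants $0<c<C<\infty$ such that, for every prior in the model and all $s>0$, $\sigma>0$ and $\alpha\in(0,1/4]$,*

$$c\,\Psi(s)\le T_\infty\le C\,\Psi(s).$$

The formula has a simple reading. An effect of size $r$ stands out in a pool of about $r^2/\mathbb E\min(\mu^2,r^2)$ experiments. So $\Psi$ is the number of such pools that one must inspect to meet an effect of size $r$, minimized over $r\ge s$. The theorem says that each pool costs a constant number of observations, including the work of identifying the effect, and that no other approach is cheaper.

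Some smoothness of the prior is necessary. For a finitely supported prior with mass above $s$, one generic linear combination determines any number of effects. Lemma 8 in the appendix then gives $T_\infty=0$.

## 4 Case study: light and fat tails

An experiment must be enrolled before it is discovered, so $T_K\ge1/(Kp(s))$. In particular, one-at-a-time testing costs at least $1/p(s)$ however small the noise is. The table compares this floor with $T_\infty$ as $s\to\infty$. Here $\varphi$ is the standard normal density.

| Prior | $1/p(s)$ | $T_\infty$ |
|---|---|---|
| Standard normal | $\sim s/\varphi(s)$ | $\sim2/(s\varphi(s))$ |
| Laplace, scale 1 | $2e^s$ | $\sim8e^s/s^2$ |
| Student $t_a$, $a>2$ | $\asymp s^a$ | $\asymp s^{a-2}$ |
| Student $t_2$ | $\asymp s^2$ | $\asymp\log s$ |
| Student $t_a$, $a<2$ | $\asymp s^a$ | $\asymp1$ |

**Diminishing returns.** The first three rows follow from Theorem 5. By (1), overlap is almost free while $K\ll\sigma^2/\tau^2$. At $K=\sigma^2/\tau^2$ it has delivered half of its total possible speedup.

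**The transition at two.** The last two rows follow from Theorem 6 and the identity $\mathbb E\min(\mu^2,r^2)=4\int_0^rup(u)\,du$. For any prior with tail index $a<2$, Karamata's theorem gives $\int_0^rup(u)\,du\sim r^2p(r)/(2-a)$. Hence $\Psi(s)\to4/(2-a)$.

**Exact nulls.** Mixing the prior with an atom at zero leaves $\Psi$ unchanged. With unlimited overlap, diluting the supply with ideas that do nothing costs at most a constant factor, whatever their proportion. The expensive ideas are those with small nonzero effects.

## 5 Conclusion

Overlap changes the opportunity cost of experimentation. When experiments run one at a time, they compete for visitors. When they overlap, each one pays for the variance it adds to the others. For tail index above two this gives an exact first-order law, attained by separate sequential tests. For arbitrary scale mixtures it gives the cost under unlimited overlap up to absolute constants.

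**Further directions.** Our results concern throughput. The designs use very large batches, and the constant $C$ in Theorem 6 is far too large for practice. We have not determined the optimal time to a first discovery, the sharp constant for $a\le2$, or the dependence on finite $K$ in that range. We also do not know whether Theorem 5 extends to smooth priors that are not scale mixtures of normals.

## A Proofs

### A.1 Proofs from Section 2

**Proof of Lemma 1.** For (a), split $D_i$ according to the first time $t$ at which the criterion holds, and condition on $\mathcal F_t$. For (b), off $D_i$ we have $\mathbb P(\mu_i<s\mid\mathcal F_n)\ge\alpha$. Hence $\alpha\,\mathbb P(E\setminus D_i)\le\mathbb P(E,\mu_i<s)$, which gives the claim. ∎

### A.2 Proofs from Section 3

**Proof of Lemma 2.** Let $\mathcal H_t$ be generated by $\mathcal F_t$ and $(V_j)_{j\ne i}$. The design is a function of the seed and past data, so it contributes no factor to the likelihood. Under $\mathbb P^i_\theta$, the law of $Y_t$ given $\mathcal H_{t-1}$ is therefore the same as if the realized sets $A_1,\dots,A_t$ had been fixed in advance. It has the form $N(b_t+\theta a_t,\omega_t^2)$, where $a_t$, $b_t$ and $\omega_t>0$ are $\mathcal H_{t-1}$-measurable and do not depend on $\theta$.

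The product of these conditional densities is the normal density with mean $\theta x_i$ and covariance $\sigma^2I+\sum_{j\ne i}V_jx_jx_j^\top$, evaluated at the realized design and data. Put $w_t=a_t/\omega_t$. Comparing the coefficients of $\theta^2$ in the logarithms gives $\sum_{t\le n}w_t^2=\gamma_i$. Also $\gamma_i\le\|x_i\|^2/\sigma^2\le n/\sigma^2$.

Let $\Gamma_t=\sum_{k\le t}w_k^2$ and

$$X_{\Gamma_t}=\sum_{k\le t}w_k(Y_k-b_k)/\omega_k .$$

Given the past, the $t$-th increment is $N(\theta w_t^2,w_t^2)$. Interpolate by independent Brownian bridges, and continue after $\gamma_i$ by an independent Brownian motion with drift $\theta$. Let $\mathcal G_u$ contain the path up to time $u$, together with $\mathcal H_t$ on the event $\{\Gamma_t\le u\}$.

Each piece of the path is a Brownian motion with drift $\theta$, and its length is known when it starts. If $w_t\ne0$, then $Y_t$ is a function of this piece and the past. If $w_t=0$, the conditional law of $Y_t$ does not depend on $\theta$. This proves properties 1 and 2. Property 3 holds because the construction does not use $V_i$. ∎

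**Proof of Lemma 3.** Let $S=\sum_ju_jx_jx_j^\top$ and $\tilde\gamma_i=x_i^\top(\sigma^2I+S-u_ix_ix_i^\top)^{-1}x_i$. Since $u_j\le V_j$, we have $\gamma_i\le\tilde\gamma_i$. By the Sherman–Morrison formula,

$$\sum_i\frac{u_i\tilde\gamma_i}{1+u_i\tilde\gamma_i}=\sum_iu_ix_i^\top(\sigma^2I+S)^{-1}x_i=\operatorname{tr}\big(S(\sigma^2I+S)^{-1}\big).$$

The $n$ eigenvalues of $S$ sum to $Q$, so Jensen's inequality gives the first claim. For the second, take $u_i=V_i$ and use $\min(y,1)\le2y/(1+y)$. ∎

**Proof of Lemma 4.** Write $N=n/(\tau^2+\sigma^2/K)$ and fix $\eta\in(0,1/4]$. Choose $M$ so that the event $B_i=\{V_i\le M,\ |\mu_i|\le M\}$ satisfies

$$\mathbb P(B_i)\ge1-\eta,\qquad\tau_M^2:=\mathbb E[V_i;B_i]\ge(1-\eta)\tau^2 .$$

Choose $g\in(0,1]$ with $(M+M^2)g\le\eta$. For the process of Lemma 2, let $\zeta_g=g\wedge\inf\{u:|X_u|=g\}$. For $|\theta|\le M$, the likelihood ratio on $\mathcal G_{\zeta_g}$ lies in $[e^{-\eta},e^\eta]$. So for every nonnegative $\mathcal G_{\zeta_g}$-measurable $F$,

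$$\mathbb E[F;B_i]=e^{\pm\eta}\,\mathbb P(B_i)\,\mathbb E^i_0F,\qquad\mathbb E[V_iF;B_i]=e^{\pm\eta}\,\tau_M^2\,\mathbb E^i_0F,\tag{2}$$

where $e^{\pm\eta}$ denotes a factor in that interval.

First take $F=\gamma_i\wedge\zeta_g$. We have $F\le\|x_i\|^2/\sigma^2$, and on $B_i$ we have $V_iF\le\min(V_i\gamma_i,1)$. Since $\sum_i\|x_i\|^2\le nK$ and $e^\eta/(1-\eta)\le2$, (2) and Lemma 3 give

$$\sum_i\mathbb E^i_0[\gamma_i\wedge\zeta_g]\le\min(4n/\tau^2,\ 2nK/\sigma^2)\le8N .$$

On $\{\gamma_i\ge\zeta_g\}$ we have $X_F^2+F\ge g^2$. Since $\mathbb E^i_0X_F^2=\mathbb E^i_0F$,

$$\mathbb P^i_0(\gamma_i\ge\zeta_g)\le2g^{-2}\,\mathbb E^i_0[\gamma_i\wedge\zeta_g].\tag{3}$$

Inequality (3) holds for every $g\le1$.

Next let $L_i=\{\gamma_i<\zeta_g\}$ and $u_i=V_i\mathbf 1_{B_i}\mathbf 1_{L_i}$. The variable $\|x_i\|^2\mathbf 1_{L_i}$ is $\mathcal G_{\zeta_g}$-measurable. Applying both parts of (2) to it gives $\mathbb EQ\le e^{2\eta}(1-\eta)^{-1}\tau^2nK$. By Lemma 3 and concavity,

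$$\mathbb E\sum_i\frac{u_i\gamma_i}{1+u_i\gamma_i}\le\frac{e^{2\eta}}{1-\eta}\,\tau^2N .$$

For $K=\infty$ this follows directly from the bound $n=\tau^2N$ in Lemma 3. Since $u_i\gamma_i\le Mg\le\eta$, another use of (2) gives $\sum_i\mathbb E^i_0[\gamma_i;L_i]\le(1+O(\eta))N$. Together with (3),

$$\sum_i\mathbb E^i_0[\gamma_i\wedge\varepsilon]\le\big(1+O(\eta)+16\varepsilon/g^2\big)N .$$

Choose $\eta$ small, and then $\varepsilon\le g$ small. ∎

The upper bounds need three more lemmas, which are proved in Section A.3.

A *screening rule* treats an experiment in finitely many rounds. If the experiment is active at the start of round $j$, it receives a reading $\mu+\xi_j$. It is kept or dropped according to its own readings and private coin flips. Given $K<\infty$ and positive integers $r_j$, define the law of the noise recursively. Let $q_j$ be the probability of being active at the start of round $j$. Let $\pi_j$ be the law of $\mu$ given that event, and let $m_j$ be its mean. Set

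$$\xi_j=\frac1{r_j}\sum_{l=1}^{r_j(K-1)}(\mu'_l-m_j)+\frac{\sigma}{\sqrt{r_j}}\,Z ,\tag{4}$$

where the $\mu'_l\sim\pi_j$ and the standard normal $Z$ are independent of each other and of everything earlier.

**Lemma 7.** *Suppose $\tau^2<\infty$, and let $E$ be the event that an experiment survives every round of a screening rule. If the denominator is positive, then*

$$T_K\le\frac{\sum_jq_jr_j/K}{\mathbb P(E,\mu\ge s)-\alpha^{-1}\mathbb P(E,\mu<s)} .$$

A *query* about a finite block of experiments asks for $\sum_iw_i\mu_i$, with arbitrary real weights $w_i$.

**Lemma 8.** *Let $K=\infty$ and $\eta>0$. Consider a randomized procedure that makes $m$ adaptive queries about a finite block, with weights bounded by a function of its coin flips. For any prior, some finite number of copies can be run on disjoint blocks at a cost of $4m$ observations per copy, such that in each copy all answers are within $\eta$ of the truth with probability at least $1-\eta$.*

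Call a vector $y$ *$\beta$-good* if one coordinate exceeds $1$ and the remaining coordinates have Euclidean norm at most $\beta$.

**Lemma 9.** *There is an absolute constant $\beta\in(0,1)$ with the following property. For every $k$ there are an integer $B$ and a procedure as in Lemma 8 that makes at most $390B$ queries about $B$ vectors in $\mathbb R^k$, called pools. It names at most one coordinate in each pool and estimates its value. Suppose that all answers have error at most $\eta\le1$, and that the errors do not depend on future coin flips. Then every estimate is within $\eta$ of the truth. For each $\beta$-good pool, the large coordinate is named with probability at least $1/2$, whatever the other pools are.*

**Proof of Theorem 5.**

*Preliminaries.* For a rejection rule $\rho$, Jensen's inequality and Wald's identity give

$$\mathbb P_\theta(\rho=\infty)=1-\mathbb E_0e^{\theta X_\rho-\theta^2\rho/2}\le\tfrac12\theta^2\,\mathbb E_0\rho .\tag{5}$$

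Hence $\kappa_a\ge2/\mathbb E\Theta^2=2-4/a$. The linear rule $\inf\{u:X_u\le u/2-h\}$ has $\mathbb E_0\rho=2h$, and $\mathbb P_\theta(\rho=\infty)\ge1-e^{-h}$ for $\theta\ge1$. Letting $h\to0$ gives $\kappa_a\le2$.

The prior has a decreasing density $f$ on $(0,\infty)$. For $2<a<\infty$ we use three standard facts (Bingham et al., 1987, Chapter 1):

$$p(r)=r^{-a+o(1)},\qquad rf(r)\sim a\,p(r),\qquad\mathbb E[\mu^2;\mu\ge r]\sim\frac a{a-2}r^2p(r).$$

By Scheffé's lemma, the density of $\mu/s$ given $\mu\ge s$ then converges to that of $\Theta$ in $L^1(\theta^2d\theta)$. For $a=\infty$, the ratio $p(2r)/p(r)$ tends to zero. So $p$ decays faster than every power, and $\mathbb E[\mu^2\mid\mu\ge s]\sim s^2$ by dominated convergence. In both cases, (5) and Brownian scaling give

$$\int_s^\infty\mathbb P_\theta(\rho=\infty)\,\pi(d\theta)\le(\kappa_a^{-1}+o(1))\,s^2p(s)\,\mathbb E_0\rho,\tag{6}$$

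uniformly in $\rho$.

*Lower bound.* Fix $\delta>0$ and take $\varepsilon$ from the proof of Lemma 4. For an experiment $i$, put $t_i=\mathbb E^i_0[\gamma_i\wedge\varepsilon]$ and $D'_i=D_i\cup\{\gamma_i>\varepsilon\}$. The event $D_i'$ is determined at clock time $\gamma_i\wedge\varepsilon$. Apply (2) to $D_i\cap\{\gamma_i<\zeta_\varepsilon\}$, and apply (3) with $\varepsilon$ in place of $g$. This gives

$$\mathbb P^i_0(D'_i)\le2\,\mathbb P(D_i)+2t_i/\varepsilon^2 .$$

Define a stopping time $\rho$ as follows. Off $D'_i$, stop at $\gamma_i\wedge\varepsilon$. On $D'_i$, restart the process at that time and stop when the restarted path first meets the line $su/2-1$. This continuation has mean length $2/s$ under $\mathbb P^i_0$. For $\theta\ge s$ it never ends with probability at least $1-e^{-s}$. By (6),

$$(1-e^{-s})\,\mathbb P(D_i,\mu_i\ge s)\le(\kappa_a^{-1}+o(1))\,s^2p(s)\Big[t_i+\frac4s\Big(\mathbb P(D_i)+\frac{t_i}{\varepsilon^2}\Big)\Big].$$

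By Lemma 1(a), $\mathbb P(D_i)\le\frac43\mathbb P(D_i,\mu_i\ge s)$. Since $sp(s)\to0$, this term can be absorbed on the left. Thus

$$\mathbb P(D_i,\mu_i\ge s)\le(\kappa_a^{-1}+o(1))\,s^2p(s)\,t_i,$$

where the $o(1)$ depends only on $\pi$ and $\varepsilon$. Sum over $i$, apply Lemma 4, and let $\delta\to0$.

*Upper bound: the price of a reading.* If $K=\infty$, replace it by a finite $K$ with $\sigma^2/K\to0$ and $K/s^2\to\infty$. Write $\lambda=\sigma^2/K$. Fix $\epsilon\in(0,1)$, an integer $h\ge1$ and a rejection rule $\rho$ with $\mathbb P_\Theta(\rho=\infty)>0$. Put $\Delta=\epsilon/2$.

Let $v_j$ be the second moment of $\pi_j$. To obtain noise of variance at most $b^2$ in round $j$, take $r_j=\lceil(\sigma^2+Kv_j)/b^2\rceil$. All our rounds have $b^2\le s^2/\Delta$. The cost of such a round in Lemma 7 is

$$q_jr_j/K\le b^{-2}\,\mathbb E[\mu^2+\lambda';\ \text{active in round }j],\qquad\lambda'=\lambda+\frac{s^2}{K\Delta}.\tag{7}$$

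The hypothesis on $\sigma$ and $K$ gives $\lambda'=\lambda+o(\tau^2+\lambda)$. The screening rule has three stages.

*Stage 1: imitate $\rho$.* Choose $J$ with $\mathbb P_0(\rho>J\Delta)<\epsilon$. Let $f_j$ be the conditional probability of $\{\rho>j\Delta\}$ given the first $j$ increments of $X$ over intervals of length $\Delta$. It does not depend on the drift, because the likelihood ratio is a function of these increments. Later increments are independent of $\mathcal G_{j\Delta}$, so $f_{j+1}\le f_j$ almost everywhere. Approximate each $f_j$ in $L^1(\mathbb P_0+\mathbb P_\Theta)$ by a positive continuous function and take running minima. We obtain continuous functions $1\ge f_0\ge\dots\ge f_J>0$ with

$$\Delta\sum_{j<J}\mathbb E_0f_j\le\mathbb E_0\rho+\epsilon,\qquad\mathbb E_0f_J\le\epsilon,\qquad\mathbb E_\Theta f_J\ge\mathbb P_\Theta(\rho=\infty)-\epsilon .$$

Run $J$ rounds with $b^2=s^2/\Delta$. Add private normal noise to each reading so that its noise variance is exactly $b^2$, and multiply the result by $\Delta/s$. Give the experiment a private uniform variable $U$. It is active after round $j\ge0$ if $U\le f_j$, evaluated at the scaled readings.

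We claim that each scaled noise converges in law to $N(0,\Delta)$. Suppose this holds before round $j$. For fixed $\mu$ we have $\mu/s\to0$, so dominated convergence gives $q_j\to\mathbb E_0f_{j-1}>0$ and $v_j\to\tau^2$. Thus $\pi_j$ has bounded density with respect to $\pi$, and $K/(r_js^2)\le1/(\Delta v_j)$ is bounded. For every $\eta>0$ it follows that

$$\frac K{r_js^2}\,\mathbb E\big[(\mu'-m_j)^2;\ |\mu'-m_j|>\eta r_js\big]\to0 .$$

This is Lindeberg's condition for (4), and the claim follows by induction.

By (7), Stage 1 costs at most $(\mathbb E_0\rho+\epsilon+o(1))(\tau^2+\lambda)/s^2$. An experiment with $\mu\ge s$ passes it with probability tending to $\mathbb E_\Theta f_J$. Moreover,

$$\mathbb E[\mu^2+\lambda';\ \text{pass Stage 1}]\le(\epsilon+o(1))(\tau^2+\lambda).\tag{8}$$

*Stage 2: remove small effects.* Let $H=\lceil64\log(1/p(s))\rceil$. Run up to $H$ rounds with $b=s/8$. A reading votes $+1$ if it is at least $s/2$, and $-1$ otherwise. Drop the experiment when its total reaches $-h$. Given $\mu$, the votes are independent. By Chebyshev's inequality, a vote has the wrong sign with probability at most $1/4$ when $\mu\le s/4$ or $\mu\ge s$.

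An experiment with $\mu\ge s$ is therefore dropped with probability at most $3^{-h}$. One with $\mu\le s/4$ stays for at most $2h$ rounds on average. For large $s$, Hoeffding's inequality shows that it passes with probability at most $e^{-H/32}\le p(s)^2$. By (7) and (8), experiments with $\mu\le s/4$ cost at most $(128h\epsilon+o(1))(\tau^2+\lambda)/s^2$ in this stage.

*Stage 3: verify.* Let $d_s=s/\log s$ if $a<\infty$, and $d_s=s^{-2}$ if $a=\infty$. Then

$$\frac{p(s+2d_s)}{p(s)}\to1,\qquad\frac{Hs^2}{d_s^2}\,\mathbb E[\mu^2;\mu>s/4]\to0 .\tag{9}$$

For $a<\infty$ this follows from the facts quoted above. For $a=\infty$, the density of $\mu^2$ on $(0,\infty)$ is a mixture of the log-convex functions $y^{-1/2}e^{-y/(2v)}$. So $\log p(\sqrt y)$ is convex and decreasing, and hence Lipschitz on $[1,\infty)$. This gives the first limit and $H=O(s^2)$. The second limit holds because $p$ decays faster than every power.

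Run $H$ rounds with $b=d_s/2$, and keep the experiment if a strict majority of its readings exceed $s+d_s$. If $\mu<s$ or $\mu\ge s+2d_s$, the decision is wrong with probability at most $e^{-H/8}\le p(s)^2$. By (7) and (9), all costs not yet counted are at most

$$\frac{68H}{d_s^2}\Big(\mathbb E[\mu^2+\lambda';\mu>s/4]+(\tau^2+\lambda')p(s)^2\Big)=o\Big(\frac{\tau^2+\lambda}{s^2}\Big).$$

We have $\mathbb P(E,\mu<s)\le p(s)^2$, so Lemma 7 gives

$$\limsup\frac{s^2p(s)\,T_K}{\tau^2+\lambda}\le\frac{\mathbb E_0\rho+\epsilon+128h\epsilon}{(1-3^{-h})\,(\mathbb P_\Theta(\rho=\infty)-\epsilon)}$$

for small $\epsilon$. Let $\epsilon\to0$, then $h\to\infty$, and take the infimum over $\rho$. ∎

**Proof of Theorem 6.**

*Lower bound.* Fix an experiment and drop its index. Put $d=\mathbb P(D)$ and $\ell=\mathbb E\min(V\gamma,1)$. We show that $d\le1632\,\ell/\Psi$. By Lemma 3 the values of $\ell$ sum to at most $2n$, so this gives $T_\infty\ge\Psi/3264$.

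For $m\in\mathbb R$, let $W_u=X_u-mu$ and $W^*=\sup_{u\le\gamma}|W_u|$. If $|\theta-m|\le r$, then

$$\mathbb P_\theta(D)\le e\,\mathbb P_m(D)+e\,\mathbb P_m(W^*\ge1/r).\tag{10}$$

Indeed, the event $D\cup\{W^*\ge1/r\}$ is determined at the earlier of $\gamma$ and the first time that $|W|=1/r$. At that time the likelihood ratio of $\mathbb P_\theta$ to $\mathbb P_m$ is at most $e$. Also, for $v>0$, Doob's inequality gives

$$\mathbb E_m\min(vW^{*2},1)\le\mathbb P_m(\gamma>1/v)+4v\,\mathbb E_m[\gamma\wedge v^{-1}]\le5\,\mathbb E_m\min(v\gamma,1).\tag{11}$$

Define $A(r)=\sup_{0\le\theta\le r}\mathbb P_\theta(D)$ for $r\ge s$, and $A(r)=0$ for $r<s$. This function is nondecreasing. Let $R=\sqrt{V/U}$, with $U$ independent and uniform on $(0,1)$. By Jensen's inequality and the definition of $\Psi$,

$$\mathbb P(R\ge r)=\mathbb E\min(V/r^2,1)\ge\mathbb E\min(\mu^2/r^2,1)\ge\Psi\,p(r)\qquad(r\ge s).$$

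Integrating over the level sets of $A$ and using Lemma 1(a), we get

$$\tfrac34d\le\mathbb EA(\mu)\le\mathbb EA(R)/\Psi .$$

Now fix $v>0$ and $|m|\le\sqrt v$. Given $V=v$, every $\theta\in[0,R]$ satisfies $|\theta-m|\le2R$. Apply (10), average over $U$, and use (11):

$$\mathbb E[A(R)\mid V=v]\le e\,\mathbb P_m(D)+e\,\mathbb E_m\min(4vW^{*2},1)\le e\,\mathbb P_m(D)+20e\,\mathbb E_m\min(v\gamma,1).$$

For $v=0$ the left side is zero. Integrate over $(v,m)=(V,\mu)$ on the event $|G|\le1$, using property 3 of Lemma 2. This event is independent of $V$ and has probability greater than $e/4$. Hence $\mathbb EA(R)\le4d+80\ell$, and so $(\frac34\Psi-4)d\le80\ell$. If $\Psi\ge8$, this gives $d\le320\,\ell/\Psi$.

For $\Psi<8$ it suffices to prove $d\le204\,\ell$. Given $V$ and $\mathcal G_\gamma$, the variable $G$ is normal with variance $1/(1+V\gamma)$. Its conditional mean $\hat G$ therefore satisfies

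$$\mathbb E\hat G^2=\mathbb E\frac{V\gamma}{1+V\gamma}\le\ell .$$

If $V\gamma\le1$ and $|\hat G|\le1/4$, the conditional probability of $G>0$ is at most $\Phi(\sqrt2/4)<2/3$, where $\Phi$ is the normal distribution function. So

$$\tfrac34d\le\mathbb P(D,\,G>0)\le\tfrac23d+\ell+16\ell,$$

as required.

*Upper bound.* Fix $r\ge s$ and put $\psi=\mathbb E\min(\mu^2/r^2,1)$. Form pools of $k=\lceil\beta^2/(2\psi)\rceil$ experiments, with coordinates $\mu_i/r$. Apply Markov's inequality to the sum of the truncated squares $\min(\mu_i^2/r^2,1)$. It shows that any given $k-1$ coordinates have norm at most $\beta$ with probability at least $1/2$. Hence a pool is $\beta$-good with probability at least $kp(r)/2\ge\beta^2p(r)/(4\psi)$.

Run the procedure of Lemma 9 by means of Lemma 8. This costs at most $1560$ observations per pool. With probability at least $1-\eta$, a copy agrees with the run in which all errors are clipped at $\eta$, and Lemma 9 applies to the clipped run. Select a named experiment if its estimate exceeds $1+\eta$.

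A pool yields a selection with $\mu_i<s$ with probability at most $\eta$. It yields one with $\mu_i\ge s$ with probability at least $\beta^2p(r)/(8\psi)-o(1)$ as $\eta\to0$. By Lemma 1(b),

$$T_\infty\le\frac{12480}{\beta^2}\cdot\frac{\psi}{p(r)} .$$

Take the infimum over $r\ge s$. ∎

### A.3 Proofs of lemmas

**Proof of Lemma 7.** The *state* of an experiment consists of its effect, its readings and its private coin flips. We show by induction on $j$ that the first $j$ rounds can be run on a finite block with the following property. For each position in the block, the law of the state on the event of being active is the law in the screening rule, multiplied by a constant that is at most $1$ and as close to $1$ as we wish. For $j=0$, use a single experiment.

For the induction step, take $M$ independent copies of the block for $j-1$ rounds, and treat each position separately. Given which copies are active at that position, their states are independent and have the correct conditional law. Drop fewer than $K^{r_j}$ of them at random, so that the rest can be arranged in cubes $\{1,\dots,K\}^{r_j}$. The chance of being dropped does not depend on the state, and it tends to zero as $M\to\infty$.

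In each cube, take one observation for every line in every coordinate direction. This costs $r_j/K$ observations per experiment. Each experiment lies on $r_j$ lines, and no two of these have another member in common. The average of its $r_j$ outcomes, minus $(K-1)m_j$, is therefore a reading with noise (4). This completes the induction.

The resulting procedure has bounded length, and its expected length per experiment is at most $\sum_jq_jr_j/K$. Apply Lemma 1(b) to the event of surviving all rounds, and let the constants tend to $1$. ∎

**Proof of Lemma 8.** Let $q$ be a prime, and index the copies by the $q^2$ non-vertical lines of the plane $\mathbb F_q^2$. Write each query as the difference of two queries with nonnegative weights. It suffices to answer one nonnegative query for every copy using $2q^2$ observations. We take one observation for each point and one for each non-vertical line.

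Suppose copy $c$ asks a query $w\ne0$. For each experiment $i$ of that copy, choose a set $U_i$ of $k_i=\lfloor qw_i/\|w\|_\infty\rfloor$ points on the line $c$. Enroll $i$ in the observation of each point of $U_i$, and in the observation of each line other than $c$ that meets $U_i$.

Consider $\sum_{u\in c}Y_u-Y_c$. Two distinct lines share at most one point. So an experiment from another copy appears either in neither term or once in each, and it cancels. Hence

$$\sum_{u\in c}Y_u-Y_c=\sum_{i\text{ in copy }c}k_i\mu_i+\sigma\sqrt{q+1}\,Z,$$

with $Z$ standard normal. Multiplying by $\|w\|_\infty/q$ answers the query with error at most

$$\frac{\|w\|_\infty}{q}\Big(\sum_{i\text{ in copy }c}|\mu_i|+\sigma\sqrt{q+1}\,|Z|\Big).$$

The block and the number of queries are fixed. So the largest error in a copy tends to zero in probability as $q\to\infty$. ∎

**Proof of Lemma 9.** The pools are fixed throughout. We write $\|\cdot\|$ for the Euclidean norm and $|\cdot|$ for the maximum norm. Let $W$ be a large absolute integer. Put $W_\ell=W^{2^{\ell+1}}$ for $\ell\ge-1$, so that $W_{\ell+1}=W_\ell^2$. Put $\beta=W_1^{-2}$, choose $L\ge2$ with $W_L\ge k$, and let $B=2^L$.

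*The search in one pool $y$.* First query $\langle g,y\rangle$, where $g$ is a standard normal vector. Let $\nu$ be the larger of $1$ and the absolute value of the answer, and put $z=y/\nu$. Since $\nu\ge|\langle g,y\rangle|/2$,

$$\mathbb P(\|z\|>t)\le2/t .\tag{12}$$

Let $S_1$ contain all coordinates. At level $\ell=1,\dots,L$, draw for each coordinate a fresh vector $c_i^\ell=\pm(1,h_i^\ell)\in\mathbb R^{97}$. The sign is uniform, and the *label* $h_i^\ell$ is uniform on the grid $\{1/W_{\ell-2},2/W_{\ell-2},\dots,1\}^{96}$. The pool's *message* is

$$M_\ell=W_\ell\sum_{i\in S_\ell}z_ic_i^\ell .$$

The pool receives an approximation $\tilde M_\ell$, defined below. If the first entry of $\tilde M_\ell$ has absolute value less than $10^{-\ell}W_\ell$, set $S_{\ell+1}=\emptyset$. Otherwise divide the other entries by the first and round to the grid. Let $S_{\ell+1}$ consist of the members of $S_\ell$ with that label.

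If $S_{L+1}$ is a single coordinate $i$, name it and query $2^LW_Ly_i$. This gives an estimate $\hat y_i$ with error at most $\eta2^{-L}/W_L$. Put $\hat M_\ell=W_\ell(\hat y_i/\nu)c_i^\ell$ for every $\ell$. If no coordinate is named, put $\hat M_\ell=0$.

*Sharing queries between pools.* Pool $b\in\{1,\dots,B\}$ sends its level-$\ell$ message at step $b-2^{L-\ell}$, and it finishes at the end of step $b-1$. At each step we query the sum of the odd-level messages and the sum of the even-level messages. Define $\tilde M_\ell$ as the answer that contains $M_\ell$, minus the vectors $\hat M_m$ for all higher-level messages in the same sum.

These vectors are available in time. A message of level $m\ge\ell+2$ sent at step $b-2^{L-\ell}$ belongs to pool $b-2^{L-\ell}+2^{L-m}$. That pool finishes before step $b-2^{L-\ell-1}$, when pool $b$ next sends. There are at most $2B$ steps with $194$ queries each, and two further queries per pool. The total is at most $390B$. Since $\nu\ge1$, the weights are bounded as Lemma 8 requires.

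*Tracking.* Let $i_\ell$ be the member of $S_\ell$ with the largest $|z_i|$, with ties broken by index. Call level $\ell$ of a pool *sound* if

1. $S_\ell=\emptyset$ or $|M_\ell-W_\ell z_{i_\ell}c^\ell_{i_\ell}|\le2^{-\ell}$;
2. $|\tilde M_\ell-M_\ell|\le W_{\ell-1}$;
3. in the case $\ell=L$, all labels are distinct.

Suppose all levels $\ell\ge j$ of a pool are sound. We claim that

$$|M_m-\hat M_m|\le2^{1-m}\qquad\text{for all }m>j .\tag{13}$$

If $S_j$ is empty or the threshold test fails at level $j$, both vectors are zero. Otherwise let $i=i_j$. At a sound level with $i_\ell=i$, the vector $\tilde M_\ell/W_\ell$ is within $2/W_{\ell-1}$ of $z_ic_i^\ell$. Passing the test at level $j$ thus forces $|z_i|\ge10^{-j}/2$, which is enough to pass every later test. When a test is passed, the computed ratios differ from $h_i^\ell$ by at most

$$4\cdot10^\ell/W_{\ell-1}<1/(2W_{\ell-2}).$$

So the label is decoded correctly, and $i_{\ell+1}=i$. By induction and condition 3, the coordinate $i$ is named. Condition 1 and the accuracy of $\hat y_i$ then give (13).

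*Conditions 1 and 3.* Let $t_\ell$ be the norm of $z$ on $S_\ell\setminus\{i_\ell\}$. Then $t_\ell^4\le\sum z_i^2z_{i'}^2$, where the sum is over ordered pairs of distinct members of $S_\ell$. For $\ell\ge2$, every such pair shares a label at level $\ell-1$. Summing over all pairs that share a label gives

$$\mathbb E[t_\ell^4\mid z]\le\|z\|^4W_{\ell-3}^{-96}=\|z\|^4W_\ell^{-12}.$$

The signs at level $\ell$ are fresh. By Chebyshev's inequality, condition 1 fails with conditional probability at most $97\cdot4^\ell W_\ell^2t_\ell^2$. Using (12) with $t=W_\ell$, it fails with probability at most

$$2/W_\ell+97\cdot4^\ell/W_\ell^2 .$$

The same bound holds at $\ell=1$ for a $\beta$-good pool, since then $t_1\le\beta$. Condition 3 fails with probability at most $k^2W_L^{-24}\le W_L^{-22}$.

*Condition 2.* The sum containing $M_\ell$ includes fewer than $\ell$ lower messages, all of level at most $\ell-2$. There are none unless $\ell\ge3$. Apply Chebyshev's inequality and (12) with $t=W_{\ell-3}$. Each lower message has norm above $W_{\ell-1}/(2\ell)$ with probability at most

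$$2/W_{\ell-3}+388\ell^2/W_{\ell-2}.$$

If none does, and every higher message in the sum satisfies the bound in (13), then $|\tilde M_\ell-M_\ell|\le W_{\ell-1}/2+2\le W_{\ell-1}$.

*Combining the bounds.* Let $u_\ell$ be the largest probability that level $\ell$ is unsound, taken over all pools for $\ell\ge2$ and over $\beta$-good pools for $\ell=1$. A higher message has level $m\ge\ell+2$. By (13), it can violate its bound only if its own pool has an unsound level $j\ge m-1$. For $W$ large enough, the estimates above give

$$u_\ell\le10^{-\ell}+\sum_{m\ge\ell+2}\ \sum_{j\ge m-1}u_j\le10^{-\ell}+\sum_{j>\ell}(j-\ell)\,u_j .$$

Since $2\sum_{j\ge1}j10^{-j}<1$, downward induction yields $u_\ell\le2\cdot10^{-\ell}$. Hence all levels of a $\beta$-good pool are sound with probability at least $7/9$.

Finally, let $i$ be the large coordinate of such a pool. We have $\|y\|\le2y_i$. So with probability at least $0.99$, we have $\nu\le1+3\|y\|\le7y_i$, that is, $z_i\ge1/7$. If in addition all levels are sound, the first test is passed, and the tracking argument shows that $i$ is named. Both events occur with probability greater than $1/2$. ∎
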